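# Nonparametric GARCH with Many Lags: A Sharp Persistence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the minimax theory of Deng, Shen and Chan (2026) for nonparametric GARCH extends when the true lag orders grow with the sample size $T$. For fixed orders, their stability requirement is a contraction constant $D<1$ in the lagged variances. For growing orders, the deciding quantity is the total persistence $A+D$, where $A$ bounds the feedback through lagged returns, and the threshold is exactly one. For every $A+D>1$, we construct smooth, stationary, geometrically mixing models over which no estimator of the variance path is uniformly consistent. They have a fixed number of return lags and $O(\log T)$ variance lags, and $o(\log T)$ lags would not suffice. For $A+D<1$, the minimax risk has exact order $(\log T)^{-2}$ for every smoothness index and every maximal lag order between $C\log T$ and $T/(\log T)^2$. Iterated least squares attains this rate without knowing the orders or the lag weights. At $A+D=1$, the same rate holds up to a factor $(\log\log T)^2$.

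## 1. Introduction

A return shock can affect volatility for many periods. The ARCH model of Engle (1982) carries it forward through lagged squared returns, with coefficients $\alpha_i$. The GARCH model of Bollerslev (1986) adds lagged conditional variances, with coefficients $\beta_j$. Two conditions on these coefficients are classical. The variances can be recovered from past returns when $\sum\beta_j<1$, and the process is covariance stationary when $\sum\alpha_i+\sum\beta_j<1$.

Nonparametric GARCH replaces the linear recursion by an unknown map of $p$ returns and $q$ variances. Bühlmann and McNeil (2002) fit this map by iterated regression, and Meister and Kreiß (2016) obtain nearly optimal rates for $p=q=1$. Deng, Shen and Chan (2026), hereafter DSC, treat general fixed orders. For a $\beta$-Hölder map, they estimate the variance path at the rate $T^{-2\beta/(2\beta+p+q)}$ up to logarithms, with a matching lower bound for $\beta\geq1$.

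The stability assumption of DSC is an analogue of the first classical condition. The map must contract the variance lags in a weighted Euclidean norm whose weights sum to one. Their rate has constant order when $q\asymp\log T$, but the constants in both of their bounds depend on the orders, so their theory does not cover this case. The answer is not evident, because the normalization of the weights forces each of many lags to be weak.

Work on long lags has addressed other questions. Doukhan and Wintenberger (2008) construct contractive chains with infinite memory, and Alquier and Wintenberger (2012) give oracle inequalities for forecasting them. Doukhan and Neumann (2019) prove stationarity and mixing under a drift condition and contraction in the variance lags alone. Aggarwal (2026) studies minimax regret for infinite-memory logistic models with a linear index. Lipschitz functions of many observed inputs have been studied under Gaussian, log-concave and product laws (Adcock et al., 2024; Bizeul and Klartag, 2025; Liu, 2026). In a GARCH model, the inputs are partly latent and their law is produced by the unknown map itself.

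We show that the analogue of the second classical condition, which plays no role for fixed orders, decides whether a model with many lags can be estimated. There are three contributions.

1. When total persistence exceeds one by any amount, we construct models with a fixed return order and $O(\log T)$ variance lags whose minimax risk is bounded away from zero. Each model satisfies all four assumptions of DSC. The order $\log T$ is the smallest at which this can happen.

2. When total persistence is at most one, we prove that iterated least squares is consistent uniformly over all lag orders up to $T/(\log T)^2$. No decay of the lag weights is assumed.

3. Below the threshold, we identify the minimax rate as $(\log T)^{-2}$. It is reached with one return lag and $O(\log T)$ variance lags. Further lags do not worsen it, and further smoothness does not improve it.

We know of no earlier minimax result for nonparametric GARCH with growing orders. Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary sections.

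## 2. Model and Iterated Estimator

### 2.1. The nonparametric GARCH model

Fix $I=[B_{\min},B_{\max}]$ with $0<B_{\min}<B_{\max}$. Write $\mathcal Y_t=\sigma(Y_s:s\le t)$ and $Y_{t-1:t-p}=(Y_{t-1},\dots,Y_{t-p})$.

**Model 1 (Nonparametric GARCH).** We observe $Y_1,\dots,Y_T$ from the stationary process
$$
Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=f(X_t),\qquad X_t=(Y_{t-1:t-p},\sigma^2_{t-1:t-q}),
$$
where $f:\mathbb R^{p+q}\to I$. The innovations are independent standard Gaussian variables, and $\varepsilon_t$ is independent of $(X_s)_{s\le t}$.

This is the experiment of the lower bound in DSC. We know only that $p,q\le r$, where $r$ may grow with $T$. Throughout, $r\le T/(\log T)^2$, and a map of lower orders is identified with its extension to orders $(r,r)$.

### 2.2. The iterated estimator

We use the algorithm of Bühlmann and McNeil in the least-squares form given by DSC. Let $\mathcal F$ be a finite class of maps. Set $\widehat\sigma^2_{t,m}=B_{\min}$ if $m=0$ or $t\le r$. For $m=1,\dots,M$ and $t>r$, put $X_{t,m-1}=(Y_{t-1:t-r},\widehat\sigma^2_{t-1:t-r,m-1})$ and
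$$
\widehat f_m\in\arg\min_{g\in\mathcal F}\sum_{t=r+1}^T\{Y_t^2-g(X_{t,m-1})\}^2,\qquad \widehat\sigma^2_{t,m}=\widehat f_m(X_{t,m-1}).
$$
The in-sample error is $\Delta_{T,m}(f)=(T-r)^{-1}\sum_{t=r+1}^T\mathbb E_f(\widehat\sigma^2_{t,m}-\sigma_t^2)^2$.

## 3. Statistical Properties

### 3.1. Assumptions

For a probability vector $w$, let $\|x\|_w=(\sum_jw_jx_j^2)^{1/2}$. Fix $D\in(0,1)$ and $A,L>0$.

**Assumption 1 (Variance feedback).** The map $f$ takes values in $I$. For some probability vector $\omega$ and all $y,s,s'$,
$$|f(y,s)-f(y,s')|\le D\|s-s'\|_\omega .$$

This is the contraction condition of DSC, with zero weights allowed. A past variance also acts on the current one through the scale of the corresponding return. The next condition measures this second channel.

**Assumption 2 (Return feedback).** For some probability vector $\nu$, all $v,v'\in I^p$, all $e,e'\in\mathbb R^p$ and all $s$,
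$$|f(\sqrt v\,e,s)-f(\sqrt{v'}\,e',s)|\le A\|v-v'\|_\nu+L\|e-e'\|_\nu ,$$
where roots and products are taken coordinatewise.

For example, suppose that the returns enter through $\sum_i\alpha_i\phi(y_i)$, with $\phi'$ bounded and $|y\phi'(y)|\le2B_{\min}$. Then we may take $A=\sum|\alpha_i|$. We call $A+D$ the *total persistence*.

Let $\mathcal G_r$ be the class of maps with $p,q\le r$ that satisfy both assumptions. The weights are unknown and may vary over the class. Let $\mathcal G_r^\beta$ be the subclass with $\beta$-Hölder norm at most $B_{\max}$. As in DSC, with $k=\lceil\beta\rceil-1$, this norm is the largest sup norm of the partial derivatives of order at most $k$, plus the largest Euclidean $(\beta-k)$-Hölder constant of those of order $k$.

By Lemma S.1, every map in $\mathcal G_r$ has a unique stationary law, under which the returns are geometrically $\beta$-mixing. For $\mathcal G\subset\mathcal G_r$, the minimax risk is
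$$
R_T(\mathcal G)=\inf_{\widetilde v}\sup_{f\in\mathcal G}\frac1{T-r}\sum_{t=r+1}^T\mathbb E_f(\widetilde v_t-\sigma_t^2)^2,
$$
where each $\widetilde v_t$ may depend on the whole sample.

### 3.2. Inconsistency above the threshold

**Theorem 1 (No uniformly consistent estimator).** *Suppose $A+D>1$. There is $L_0$ such that the following holds for all $L\ge L_0$ and $\beta>0$. There are constants $c,C_0>0$ and an integer $p$ such that, for all large $T$ and all $r\ge C_0\log T$,*
$$R_T(\mathcal G_r^\beta)\ge c .$$
*The bound holds already over a finite family of $C^\infty$ maps with return order $p$, variance order at most $C_0\log T$, and positive lag weights.*

DSC place no restriction on $A$. Hence, for any values of $\beta$, $B_{\min}$, $B_{\max}$ and $D$, their guarantee cannot be extended uniformly to $O(\log T)$ variance lags by any estimator. This does not conflict with their fixed-order theorems.

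The construction uses the excess persistence to run a clock. The variances trace a fixed periodic pattern that does not repeat within the sample, and the last $O(\log T)$ variances determine the current position in it. The map can therefore add a new unknown sign to the variance every constant number of dates, and each sign is observed too briefly to be estimated. The main work is to do this with an arbitrarily small excess $A+D-1$, and to show that the clock runs under the stationary law.

Storing sequences in a recurrent system is an idea from associative memory (Sompolinsky and Kanter, 1986; Chaudhry et al., 2023). Our comparison of entrance and exit probabilities is in the spirit of Freidlin and Wentzell (2012).

**Proposition 1 (Fewer lags).** *For all $A$ and $L$, if $r=o(\log T)$, then $R_T(\mathcal G_r)\to0$.*

The number of lags in Theorem 1 is thus optimal up to a constant.

### 3.3. In-sample error bounds up to the threshold

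**Theorem 2 (Order-free upper bound).** *Suppose $A+D\le1$. There is a finite class $\mathcal F\subset\mathcal G_r$, depending only on $T,r,A,D,L$ and $I$, such that for $M=\lceil\log T\rceil$ and all large $T$,*
$$
\sup_{f\in\mathcal G_r}\Delta_{T,M}(f)\le
\begin{cases}C(\log T)^{-2},&A+D<1,\\ C(\log\log T)^2(\log T)^{-2},&A+D=1.\end{cases}
$$
*The constant $C$ does not depend on $r$.*

Together with Theorem 1, this locates the threshold exactly. When $r/\log T\to\infty$, uniformly consistent estimation is possible for every $L$ if and only if $A+D\le1$. In particular, no family with total persistence at most one could have proved Theorem 1.

The proof writes the variance as a function of the innovations. Whatever the lag weights, the relevant Hermite coefficients of this function are indexed by integer partitions of bounded size. An iterated covering then accounts for the dependence of the regressor law on $f$.

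**Theorem 3 (Minimax lower bound).** *For all $A,L,\beta>0$ and $D\in(0,1)$, there are $c,C_0>0$ such that, for all large $T$ and all $r\ge C_0\log T$,*
$$R_T(\mathcal G_r^\beta)\ge c(\log T)^{-2}.$$
*The bound holds already over $C^\infty$ maps with $p=1$ and $q\le C_0\log T$.*

For $A+D<1$, it follows that $R_T(\mathcal G_r^\beta)\asymp R_T(\mathcal G_r)\asymp(\log T)^{-2}$ throughout $C_0\log T\le r\le T/(\log T)^2$. The curse of dimensionality stops at logarithmically many lags.

### 3.4. Out-of-sample forecasting

**Corollary 1 (One-step forecasts).** *After a change of constants, the lower bounds of Theorems 1 and 3 hold for the worst-case mean squared error of any forecast $v>0$ of $\sigma^2_{T+1}$ based on $Y_1,\dots,Y_T$. They also hold for its expected excess QLIKE loss $\mathbb E\{\sigma^2_{T+1}/v-\log(\sigma^2_{T+1}/v)-1\}$.*

## 4. Conclusion

Contraction in the variance lags is enough to estimate a nonparametric GARCH model with $o(\log T)$ lags. For orders much larger than $\log T$, total persistence at most one is the exact requirement.

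The results have four limitations. The upper bound uses Gaussian innovations. Its class $\mathcal F$ is very large, so it is a statistical guarantee and not a practical procedure. A factor $(\log\log T)^2$ remains open at $A+D=1$. Finally, the constants in Theorem 1 are not optimized, and the mixing constants of its models depend on $T$.

---

# Supplementary Materials

## S.1. Proof preliminaries

We use two standard inequalities. For $v,v'\in I$, probability measures $P,Q$ and an event $\mathcal E$,
$$
\mathrm{KL}\{N(0,v),N(0,v')\}\le C(v-v')^2,\qquad
P(\mathcal E)\log\frac1{Q(\mathcal E)}\le \mathrm{KL}(P,Q)+\log2. \tag{S.1}
$$

Two observations will verify membership in $\mathcal G_r^\beta$.

- If an $I$-valued map is $\lambda_j$-Lipschitz in $s_j$ and $\sum\lambda_j\le D$, then Cauchy–Schwarz gives Assumption 1 with $\omega\propto\lambda$. Likewise, Assumption 2 holds if $f(\sqrt v\,e,s)$ is $A/p$-Lipschitz in each $v_i$ and $L/p$-Lipschitz in each $e_i$.
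- A smooth map with values in a fixed compact subset of the interior of $I$ lies in the Hölder ball if it and its partial derivatives of order less than $\beta$ have small enough Euclidean gradients. The required bound does not depend on the dimension. Indeed, a function bounded by $B$ with gradient norm at most $\eta$ has $\tau$-Hölder constant at most $(2B)^{1-\tau}\eta^\tau$.

**Lemma S.1 (Forgetting and stationarity).** *Let $f$ be continuous and satisfy Assumption 1, and put $r_0=\max(p,q)$.*

*(a) Suppose $\|f-f'\|_\infty\le b$. Let $(v_t)_{t\geq1}$ and $(v'_t)_{t\geq1}$ be $I$-valued sequences that follow, for $t>r_0$, the recursions with maps $f$ and $f'$ and common returns. Then $|v_t-v_t'|\le b/(1-D)+B_{\max}D^{t/r_0-1}$.*

*(b) Model 1 has a stationary solution. It is unique in law, and its returns are geometrically $\beta$-mixing.*

*Proof.* Part (a) follows by induction from $|v_t-v'_t|\le b+D\max_{j\le q}|v_{t-j}-v'_{t-j}|$.

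For (b), constants may depend on $r_0$. The chain $(X_t)$ is Feller with tight marginals, so it has an invariant law. By (a), in any stationary solution $\sigma_t^2$ is a fixed measurable function of the past returns.

Run two copies from arbitrary states and couple the next returns maximally at each date, as in Doukhan and Neumann (2019). If the returns agree before date $t$, they disagree at $t$ with probability at most $\min(1-c,CD^{t/r_0})$. The first disagreement $\tau$ therefore satisfies $\mathbb P(\tau=\infty)\ge c'>0$ and $\mathbb P(\tau=t)\le CD^{t/r_0}$. Hence $\mathbb E(z^\tau;\tau<\infty)\le1-c'/2$ for some $z>1$, uniformly in the two states.

Restarting after each disagreement shows that the last disagreement $\tau^*$ satisfies $\mathbb Ez^{\tau^*}\le2/c'$. The two laws of $(Y_s)_{s>t}$ are thus within $Cz^{-t}$ in total variation. This gives uniqueness and mixing. ∎

Both lower bounds rest on the next lemma. It says that a process which keeps entering new regions cannot be estimated to the accuracy at which the map is free to vary between them.

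**Lemma S.2 (Visits to many regions).** *Let $p\le q=O(\log T)$ and $b\ge1/T$. Let $\psi_j:\mathbb R^q\to[0,1]$ be finitely many continuous functions with disjoint supports. Suppose that $f_0$ and all the maps*
$$f_\theta(y,s)=f_0(y,s)+b\sum_j\theta_j\psi_j(s),\qquad\theta_j\in\{-1,1\},$$
*are continuous and satisfy Assumption 1. Put $b'=2b/(1-D)$. Say that date $t$* visits *$j$ if $\psi_j=1$ on the sup-norm ball of radius $2b'$ around $\sigma^2_{t-1:t-q}$.*

*Suppose that, under each $f_\theta$, the dates in $(T/2,T]$ visit at least $m$ different indices with probability at least $1/2$. There is $C_*=C_*(I,D)$ such that, if $m\ge C_*(b^2T+q)$ and $T$ is large, every estimator satisfies*
$$\max_\theta\sum_{T/4<t\le T}\mathbb E_\theta(\widetilde v_t-\sigma_t^2)^2\ge b^2m/64 .$$

*Proof.* Define an observable path by $v_t^0=B_{\min}$ for $t\le q$ and $v^0_t=f_0(Y_{t-1:t-p},v^0_{t-1:t-q})$ for $t>q$. Let $P$ be the joint law of a uniform $\theta$ and the sample. Under $Q$, let $\theta$ be uniform and independent of the sample, and draw $Y_t$ from $N(0,v_t^0)$ given the earlier returns. Conditioning on $(\theta,X_1)$, the chain rule, convexity and Lemma S.1(a) give
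$$\mathrm{KL}(P,Q)\le C(b^2T+q).$$
The same lemma gives $|\sigma_t^2-v_t^0|\le b'$ for $t>T/4$, $P$-almost surely.

Give a date $t\in(T/2,T]$ the *mark* $j$ if $\psi_j=1$ on the ball of radius $b'$ around $v^0_{t-1:t-q}$. Marks are observable. Under $P$, a date that visits $j$ has mark $j$, and a date with mark $j$ satisfies $\sigma_t^2-f_0(X_t)=b\theta_j$.

When at least $m$ different marks occur, take the first date of each of the first $m$ marks. At such a date $t$ with mark $j$, guess $\theta_j$ by the sign of $\widetilde v_t-f_0(Y_{t-1:t-p},\widetilde v_{t-1:t-q})$. Let $W$ count the wrong guesses and put $e_t=\widetilde v_t-\sigma_t^2$. Under $P$, a wrong guess forces $|e_t|+\|e_{t-1:t-q}\|_\omega\ge b$. Squaring and summing gives $b^2W\le4\sum_{t>T/4}e_t^2$.

Let $\mathcal E$ be the event that at least $m$ marks occur and $W\le m/4$. Hoeffding's inequality gives $Q(\mathcal E)\le e^{-m/8}$. By (S.1), $P(\mathcal E)\le1/4$ if $C_*$ is large. Thus, with $P$-probability at least $1/4$, there are $m$ marks and $W>m/4$. Taking expectations proves the lemma. ∎

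## S.2. Proof of Theorem 1

We build a pattern whose phase can be read from a short window, and then a map that reproduces the pattern. We show that the stationary process follows it and apply Lemma S.2.

**Construction of the pattern.** Let $N\in[T,2T]$ be prime. Put $n=\lceil20\log N\rceil$ and $q=n\ell$, where $\ell$ is a large integer that does not depend on $T$.

There are signs $(\xi_i)_{i\in\mathbb Z_N}$ such that, for all $i\ne i'$, the products $\xi_{i-l}\xi_{i'-l}$, $0\le l<n$, take each value $\pm1$ at least $n/4$ times. To see this, draw the signs at random. The $n$ index pairs are distinct edges of one $N$-cycle and form a forest, so the products are independent fair signs. The total failure probability is at most $2N^2e^{-n/8}<1$.

On the circle $\mathbb R/N\mathbb Z$, with distance written $|u-u'|$, define
$$\gamma(u)=\xi_{\lfloor u\rfloor}\gamma_0(u-\lfloor u\rfloor),\qquad \gamma_0(u)=\sin^4(\pi u)\cos(\pi u).$$
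This function is $C^3$, is bounded by one, and vanishes exactly at the multiples of $1/2$. The mismatch between a window $w\in[-1,1]^q$ and the phase $u$ is
$$
J(u;w)=\frac1q\sum_{j=1}^qe^{-j/q}\{|\gamma(u-j/\ell)|-w_j\gamma(u-j/\ell)\}.
$$
Each term in braces lies in $[0,2]$. Write $J^*(w)=\min_uJ(u;w)$.

**Lemma S.3 (Identification of the phase).** *There are absolute constants $\delta\in(0,1)$ and $n_0$ with the following property. Put $h=\delta/2000$. If $\ell,n\ge n_0$, $J(u;w)\le\delta$ and $J(u';w)\le\delta$, then $|u-u'|\le1/4$ and*
$$J(u;w)+J(u';w)\ge2J^*(w)+\tfrac12|u-u'|^2-h^2/8 .$$

*Proof.* For $0<\tau\le1/4$, let $g_\tau>0$ be the minimum of $|\gamma|$ at distance at least $\tau/8$ from its zeros. Suppose $|u-u'|\ge\tau$. The set of $x\in(0,1]$ for which $u-x$ and $u'-x$ lie in different components of $\{\gamma\ne0\}$ has measure at least $2\tau$. Remove those $x$ for which either point is within $\tau/8$ of a zero. What remains has measure at least $\tau$ and is a union of boundedly many intervals. For large $\ell$, it contains at least $\tau\ell/2$ points $i/\ell$.

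For each such $i$, the values $\gamma(u-i/\ell-l)$ and $\gamma(u'-i/\ell-l)$ have opposite signs for at least $n/4$ of the indices $0\le l<n$. If the two points have different integer parts, this follows from the choice of $\xi$. Otherwise they lie in opposite halves of one unit interval, and it holds for all $l$. At such a lag $j=i+l\ell$, the two terms in braces sum to at least $2g_\tau$, whatever $w_j$ is. Hence
$$|u-u'|\ge\tau\quad\Longrightarrow\quad J(u;w)+J(u';w)\ge\tau g_\tau/(4e). \tag{S.2}$$

Next let $\rho(u)=q^{-1}\sum_je^{-j/q}w_j\gamma(u-j/\ell)$. For a fixed bounded, piecewise continuous function $\phi$ of period one,
$$q^{-1}\sum_je^{-j/q}\phi(u-j/\ell)\to(1-e^{-1})\int_0^1\phi$$
uniformly in $u$ as $\ell,n\to\infty$. Taking $\phi=|\gamma|$ shows that $J+\rho$ is constant up to a uniform $o(1)$. The function $\phi=\gamma''\operatorname{sign}\gamma$ has integral $2\gamma_0'(1/2)=-2\pi$.

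If $J(u;w)\le\delta$ and $\ell$ is large, then
$$q^{-1}\sum_je^{-j/q}|w_j-\operatorname{sign}\gamma(u-j/\ell)|\le\delta/g_\tau+2\tau .$$
At every point within $\tau$ of $u$, we therefore have
$$\rho''\le-2\pi(1-e^{-1})+\|\gamma''\|_\infty(\delta/g_\tau+2\tau)+\tau\|\gamma'''\|_\infty+o(1).$$
Choose $\tau$, and then $\delta<\tau g_\tau/(8e)$, so that the right side is eventually at most $-2$. By (S.2), $|u-u'|<\tau$. Concavity at the midpoint $\bar u$ gives $2\rho(\bar u)\ge\rho(u)+\rho(u')+|u-u'|^2/2$. The claim follows once $n_0$ is large enough to absorb the $o(1)$ terms into $h^2/8$. ∎

**The decoder.** Let $\Pi$ be the projection onto $[-1,1]$ and put $G=4/h^2$. Define
$$J^\pm(w)=\min\{J(u;w):\pm\gamma(u)\ge0\},\qquad F(w)=\Pi[G\{J^-(w)-J^+(w)\}].$$
For $u\in[i/2,(i+1)/2)$, let $S(u)$ be the sign of $\gamma$ on the interior of that interval. Let $\eta\le h^2/64$ be the reciprocal of an integer, and put $a_0=4G\eta\le1/4$.

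Suppose that $J(u;w)\le J^*(w)+4\eta$. Then
$$S(u)F(w)\ge-a_0, \tag{S.3}$$
$$S(u)F(w)=1\quad\text{if also }J(u;w)\le0.6\delta\text{ and }\operatorname{dist}(u,\tfrac12\mathbb Z)\ge h. \tag{S.4}$$
With $S=S(u)$, (S.3) follows from $J^S\le J(u;w)$ and $J^{-S}\ge J^*$. For (S.4), any $u'$ with $S\gamma(u')\le0$ has $|u-u'|\ge h$. If $J(u';w)>\delta$, then $J(u';w)-J(u;w)\ge0.4\delta\ge1/G$. Otherwise Lemma S.3 gives $J(u';w)-J(u;w)\ge h^2/2-8\eta-h^2/8\ge1/G$.

**Construction of the recursion maps.** Since $A+D>1$, we can fix $\alpha\in(0,1)$ with $\alpha<A$ and $1-\alpha<D$. Let $\mu(v)=\mathbb E\log(c_1+v\varepsilon_0^2)$. As $c_1\downarrow0$, $\mu'(v)\to1/v$. We can thus fix $v_0$ in the interior of $I$ and $c_1>0$ with $\alpha\le AB_{\min}\mu'(v_0)$. Put $L_0=\alpha\sqrt{B_{\max}/c_1}/\mu'(v_0)$.

The remaining constants are chosen in the order
$$\eta,\quad\kappa,\quad a,\quad p,\quad\ell,\quad b.$$
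The integers $p$ and $\ell$ are large, with $\eta\ell$ an integer, and the other constants are small. Each requirement below involves only constants earlier in the list. None depends on $T$.

Take $\kappa\le1/2$ with $1-\alpha+\kappa/\eta<D$. Let $\chi:\mathbb R\to[-1,1]$ be smooth, with $|\chi'|\le2/a_0$ and $\chi(x)=\operatorname{sign}x$ for $|x|\ge a_0$. Scalar functions act on vectors coordinatewise. For $(z,x)\in\mathbb R^p\times\mathbb R^q$, define
$$
H(z,x)=\Pi\Big[\frac{1-\kappa}p\sum_{i=1}^p\{\alpha z_i+(1-\alpha)x_i\}+\kappa F(\chi(x))\Big].
$$
This function is $\alpha/p$-Lipschitz in $z_i$. Its Lipschitz constant in $x_j$ is at most $(1-\alpha)\mathbf 1\{j\le p\}/p+\kappa/(\eta q)$. These constants sum to at most $2$, and their squares sum to at most $4/p$.

Convolve $H$ in each coordinate with a smooth density supported in $[-\kappa a_0/4,\kappa a_0/4]$. The result $\widetilde H$ has the same Lipschitz bounds and satisfies $|\widetilde H-H|\le\kappa a_0/2$. Set
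$$
z(y)=\frac{\log(c_1+y^2)-\mu(v_0)}{a\mu'(v_0)},\qquad x(s)=\frac{s-v_0}a,\qquad f_0(y,s)=v_0+a\widetilde H(z(y),x(s)).
$$
By Taylor's theorem, we can take $a$ so small that $v_0\pm4a/\alpha$ lie in the interior of $I$ and
$$|\mathbb Ez(Y)-x|\le\kappa a_0\quad\text{whenever }Y\sim N(0,v_0+ax),\ |x|\le4/\alpha. \tag{S.5}$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0.8]$ and zero on $[1,\infty)$. For $j\in\mathbb Z_N$, put
$$\psi_j(s)=\varphi\{J(j;\chi(x(s)))/\delta\}.$$
The supports are disjoint by Lemma S.3. Define $f_\theta$ as in Lemma S.2, with $b\le a\kappa a_0/2$.

We check that $f_\theta\in\mathcal G_r^\beta$. The derivatives of $\log(c_1+ve^2)$ in $v$ and $e$ are bounded by $1/B_{\min}$ and $\sqrt{B_{\max}/c_1}$. This gives Assumption 2 with constants $A$ and $L_0$. Each partial derivative of $\sum\theta_j\psi_j$ of a fixed positive order is $O(1/q)$, so Assumption 1 holds for small $b$.

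A partial derivative of $\widetilde H$ that involves coordinate $i$ is bounded by the $i$th Lipschitz constant times a factor free of $p$ and $q$, because the other derivatives can be placed on the kernel. All derivatives of $z(\cdot)$ of positive order are bounded. Hence $f_\theta$ and its partial derivatives of any fixed order have gradients of norm $O(p^{-1/2})$. The Hölder bound follows for large $p$.

**The dynamics over one epoch.** Fix $\theta$. Put $x_t=x(\sigma_t^2)$, so that $|x_t|\le2$. Let $J_t(\cdot)$, $J_t^*$ and $F_t$ refer to the window $\chi(x_{t-1:t-q})$. A bar denotes the average over the preceding $p$ dates. The recursion reads
$$
x_t=\Pi[(1-\kappa)\bar x_t+\kappa(F_t+\bar\zeta_t)]+e_t,\qquad
\zeta_t=\frac{(1-\kappa)\alpha}\kappa\{z(Y_t)-x_t\},\qquad|e_t|\le\kappa a_0. \tag{S.6}
$$
Shifting the sum that defines $J$ gives, for every $u$,
$$
\begin{aligned}
&|J_{t+1}(u+1/\ell)-J_t(u)|\le2/q,\\
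&J_{t+1}(u+1/\ell)\le e^{-1/q}J_t(u)+q^{-1}\{|\gamma(u)|-\chi(x_t)\gamma(u)\}.
\end{aligned} \tag{S.7}
$$

An *epoch* consists of $K=\eta q$ dates $t_0\le t<t_0+K$. All probabilities for an epoch are conditional on $\mathcal Y_{t_0-1}$. Let $u_{t_0}$ be the smallest minimizer of $J_{t_0}$ in $[0,N)$, and put $u_t=u_{t_0}+(t-t_0)/\ell$ and $S_t=S(u_t)$. By (S.7), throughout the epoch,
$$J_t(u_t)\le J^*_{t_0}+2\eta\le J_t^*+4\eta .$$
Thus (S.3) and (S.4) apply to $u_t$.

Call date $t$ *wrong* if $S_tx_t<a_0$. The epoch *succeeds* if it has at most $\delta K/16$ wrong dates. The last term in (S.7) vanishes at dates that are not wrong, so success implies
$$J^*_{t_0+K}\le e^{-\eta}J^*_{t_0}+\eta\delta/8\le e^{-\eta}J^*_{t_0}+(1-e^{-\eta})\delta/4 .$$
Call date $t$ *locked* if $J_t^*\le\delta/2$. A successful epoch leads from a locked date to a locked date. From any state, $k_0=\lceil\eta^{-1}\log(8/\delta)\rceil$ consecutive successes lead to a locked date.

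We next give a sufficient condition for success. Split the epoch into runs during which $u_t$ stays in one interval $[i/2,(i+1)/2)$. For large $T$ there are at most $3K/\ell$ runs. A date is *interior* if the preceding $p$ dates belong to its run, and $\sum'$ denotes summation over interior dates. Fix $\lambda\in[2a_0,1/2]$ and put
$$d_t=(\lambda-S_tx_t)_+\le3,\qquad Z_t=\{\lambda+a_0-S_t(F_t+\bar\zeta_t)\}_+ .$$
At interior dates, (S.6) gives $d_t\le(1-\kappa)\bar d_t+\kappa Z_t$. Indeed, if the projection lowers $S_tx_t$, then $S_tx_t\ge1-\kappa a_0$ and $d_t=0$.

Summing over one run yields $\sum'd_t\le3p/\kappa+\sum'Z_t$. A wrong date has $d_t\ge\lambda/2$. The number of wrong dates in the epoch is therefore at most
$$\frac{3K}\ell\Big(p+\frac{3p}{\kappa a_0}\Big)+\frac2\lambda{\sum}'Z_t .$$
For large $\ell$, the first term is at most $\delta K/32$. Hence
$${\sum}'Z_t\le\lambda\delta K/64\quad\Longrightarrow\quad\text{the epoch succeeds.} \tag{S.8}$$

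To control the noise, suppose that each $Y_t$ is conditionally centered Gaussian with variance in $I$. Let $\zeta_t^\circ$ be $\zeta_t$ minus its conditional mean. As a function of the standardized return, $\zeta_t$ has Lipschitz constant at most $s_0=L_0/(\kappa a)$. Gaussian concentration gives $\mathbb E(e^{\vartheta\zeta_t^\circ}\mid\mathcal Y_{t-1})\le e^{\vartheta^2s_0^2/2}$ for all $\vartheta$ (Boucheron et al., 2013, Theorem 5.5).

Each residue class modulo $p$ contains at most $K/p$ interior dates, and their averaging windows are disjoint. Hölder's inequality across the $p$ classes therefore gives $\mathbb E\exp(\vartheta\sum'|\bar\zeta^\circ_t|)\le2^{K/p}e^{\vartheta^2s_0^2K/2}$ for $\vartheta>0$. For large $p$ and both $y=h$ and $y=a_0\delta/32$, it follows that
$$\mathbb P\Big({\sum}'|\bar\zeta_t^\circ|>yK\Big)\le\exp\Big(-\frac{y^2\kappa^2a^2K}{4L_0^2}\Big). \tag{S.9}$$

**Exit from the locked set.** Suppose that $t_0$ is locked, and take $\lambda=1/2$. Then $J_t(u_t)\le0.6\delta$ during the epoch. By (S.4), $S_tF_t=1$ except when $u_t$ is within $h$ of a zero of $\gamma$. For large $\ell$ and $T$, there are at most $5hK$ such dates.

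By (S.5), the conditional mean of $\zeta_t$ is at most $a_0$ in absolute value. Thus $Z_t\le|\bar\zeta_t^\circ|+2\cdot\mathbf 1\{S_tF_t\ne1\}$. Since $11h\le\delta/128$, (S.8) and (S.9) give
$$\mathbb P(\text{failure})\le e^{-\Xi},\qquad\Xi=c_2\kappa^2a^2K,\qquad c_2=h^2/(4L_0^2). \tag{S.10}$$

**Entrance into the locked set.** Now start from any state, and take $\lambda=2a_0$. Let $\widetilde P$ keep the recursion unchanged but draw each $Y_t$ in the epoch with conditional variance
$$\sigma_t^2+S_t\frac{5a_0\kappa a}{(1-\kappa)\alpha}.$$
By (S.5), $S_t\zeta_t$ has conditional mean at least $4a_0$ under $\widetilde P$. With (S.3), this gives $Z_t\le|\bar\zeta_t^\circ|$ at interior dates, where the centering is now under $\widetilde P$. By (S.8) and (S.9), $\widetilde P(\text{success})\ge1/2$ for large $T$. The two inequalities in (S.1) then yield
$$\mathbb P(\text{success})\ge\tfrac14\exp(-C_2a_0^2\kappa^2a^2K),$$
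where $C_2$ depends only on $\alpha$ and $I$.

Because $k_0a_0^2=O(\eta)$, we can choose $\eta$ at the outset so that $C_2k_0a_0^2\le c_2/2$. Then, from any state, $k_0$ consecutive epochs succeed with probability at least $4^{-k_0}e^{-\Xi/2}$.

**The stationary law.** Let $\pi_0$ be the stationary probability that a date is not locked. By stationarity,
$$\mathbb P(0\text{ is not locked},\ k_0K\text{ is locked})=\mathbb P(0\text{ is locked},\ k_0K\text{ is not locked}).$$
The left side is at least $\pi_04^{-k_0}e^{-\Xi/2}$. By (S.10), the right side is at most $k_0e^{-\Xi}$. Since $K\ge20\eta\ell\log T$, a large $\ell$ gives $\Xi\ge4\log T$, and so $\pi_0=O(T^{-2})$. For large $T$ and every $\theta$, all dates $1,\dots,T$ are therefore locked with probability at least $1/2$.

**Completion of the lower bound.** Work on this event. Let $m=\lfloor T/(5\ell)\rfloor$ and $t_i=\lceil T/2\rceil+2i\ell$ for $1\le i\le m$. Let $u_i^*$ minimize $J_{t_i}$. By (S.7), $J_{t_{i+1}}(u_i^*+2)\le\delta/2+4/n\le\delta$. Lemma S.3 then gives $|u^*_{i+1}-u^*_i-2|\le1/4$.

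The total advance of the phase is less than $N-1$, so the indices $j_i=\lceil u_i^*\rceil\in\mathbb Z_N$ are distinct. For each $i$, some $0\le k<\ell$ satisfies $|u_i^*+k/\ell-j_i|\le1/\ell$. Hence
$$J_{t_i+k}(j_i)\le\delta/2+2/n+2\|\gamma'\|_\infty/\ell\le0.7\delta .$$
Moving the variances by $2b'$ in sup norm changes $J$ by at most $4b'/(aa_0)$, which is at most $0.1\delta$ for small $b$. Date $t_i+k$ thus visits $j_i$.

Finally, take $b^2\le1/(10C_*\ell)$. Then $m\ge C_*(b^2T+q)$ for large $T$. Lemma S.2 gives $R_T(\mathcal G_r^\beta)\ge b^2m/(64T)\ge c$ for all $r\geq q$, and $q=n\ell=O(\log T)$. ∎

## S.3. Proofs of Theorem 2 and Proposition 1

Weighted Hermite truncation of Lipschitz functions is known; see Adcock et al. (2024). We need a version that is uniform over the weights.

**Lemma S.4 (Entropy with unknown weights).** *Consider all functions $V:\mathbb R^d\to I$ that are $\Lambda$-Lipschitz for $\|\cdot\|_w$, where the probability vector $w$ may depend on $V$. Let $0<\delta\le B_{\max}$ and $R=4\Lambda^2/\delta^2$. Their $\delta$-covering number $\mathcal N$ in $L^2$ of the standard Gaussian measure satisfies*
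$$\log\mathcal N\le R\log d+e^{3\sqrt R}\log(5B_{\max}/\delta).$$

*Proof.* Discard the coordinates of weight zero, on which $V$ does not depend. Order the others by decreasing weight, so that $w_l\le1/l$. Almost everywhere, $\sum_l(\partial_lV)^2/w_l\le\Lambda^2$. The normalized Hermite coefficients $c_k$ of $V$ satisfy $\mathbb E(\partial_lV)^2=\sum_kk_lc_k^2$. Hence
$$\sum_kc_k^2\sum_llk_l\le\Lambda^2 .$$
Keeping only the multi-indices with $\sum_llk_l\le R$ costs at most $\delta/2$ in $L^2$. These multi-indices are the partitions of the integers up to $R$. With $x=R^{-1/2}$, their number is at most
$$e^{xR}\prod_{l\ge1}(1-e^{-xl})^{-1}\le\exp\{xR+\pi^2/(6x)\}\le e^{3\sqrt R}.$$
They involve at most $R$ ordered coordinates, which can be chosen in at most $d^R$ ways. For each choice, cover the coefficient ball of radius $B_{\max}$ at radius $\delta/2$. ∎

**Error recursion for a finite class.** This step follows the proof of Theorem 1 in DSC. For any $A$, any $f\in\mathcal G_r$ and any $g\in\mathcal F\subset\mathcal G_r$, we show that
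$$
\Delta_{T,M}(f)\le C\Big[\mathbb E_f\{g(X_0)-f(X_0)\}^2+\Big(\frac{1+D^2}2\Big)^M+\frac{r+M\log|\mathcal F|}T\Big]. \tag{S.11}
$$
Let $P_T$ denote the average over $r<t\le T$. Put $U_t=Y_t^2-\sigma_t^2$, $e_t=\widehat\sigma^2_{t,m}-\sigma_t^2$, $e_t^\circ=g(X_{t,m-1})-\sigma_t^2$ and $d_t=e_t-e_t^\circ$. The least-squares property gives $P_Te^2\le P_T(e^\circ)^2+2P_T(Ud)$.

The sequence $d$ is one of at most $|\mathcal F|^M$ bounded predictable sequences, indexed by the possible values of $(\widehat f_1,\dots,\widehat f_m)$. The $U_t$ are conditionally centered and sub-exponential. For $\eta\in(0,1/2)$ and a small constant $c$, each candidate sequence therefore satisfies $\mathbb E\exp\{c\eta\sum_t(2U_td_t-\eta d_t^2)\}\le1$. Bounding the maximum over candidates by Jensen's inequality and using $d^2\le2e^2+2(e^\circ)^2$ gives
$$(1-2\eta)\Delta_{T,m}\le(1+2\eta)\mathbb EP_T(e^\circ)^2+C_\eta M\log|\mathcal F|/T.$$
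Assumption 1 for $g$ gives
$$\mathbb EP_T(e^\circ)^2\le(1+\eta)D^2(\Delta_{T,m-1}+Cr/T)+C_\eta\mathbb E_f\{g(X_0)-f(X_0)\}^2 .$$
For small $\eta$, the resulting coefficient of $\Delta_{T,m-1}$ is at most $(1+D^2)/2$. Iterating proves (S.11).

**Contraction in the innovations.** Suppose now that $A+D\le1$. For an $I$-valued function $V$ of $(\varepsilon_{-1},\varepsilon_{-2},\dots)$, let $V_t$ be its shift to date $t$. Define
$$\Phi_fV=f\big((\sqrt{V_{-i}}\,\varepsilon_{-i})_{i\le r},(V_{-j})_{j\le r}\big).$$
To compare $\Phi_fV$ with $\Phi_fV'$, fix $\tau>0$. At lags with $|\varepsilon_{-i}|>\tau$, use the first term of Assumption 2. At the other lags, write $\sqrt{v'}e=\sqrt v\,e'$, where $|e-e'|\le|e|\,|v-v'|/(2B_{\min})$, and use the second term. Since $\varepsilon_{-i}$ is independent of $(V_{-i},V'_{-i})$, we obtain
$$
\|\Phi_fV-\Phi_fV'\|_2\le\varrho\|V-V'\|_2,\qquad
\varrho=D+A\sqrt{1-\pi_\tau}+\frac{L\tau\sqrt{\pi_\tau}}{2B_{\min}},
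$$
where $\pi_\tau=\mathbb P(|\varepsilon_0|\le\tau)\asymp\tau$. For small $\tau$, $\varrho<A+D\le1$. Thus $\Phi_f$ has a fixed point $V^f$. By Lemma S.1(b), its shifts are the stationary variances under $f$.

If $V$ is $\Lambda$-Lipschitz for $\|\cdot\|_w$, a change $\Delta$ in the innovations changes $\Phi_fV$ by at most
$$A\Lambda\|\Delta\|_{\nu*w}+L\|\Delta\|_\nu+D\Lambda\|\Delta\|_{\omega*w}\le\{(A+D)\Lambda+L\}\|\Delta\|_{w'} .$$
Here $*$ is convolution, $w'$ is the corresponding mixture of the three probability vectors, and the inequality is concavity of the square root.

Consequently, applying any $m$ operators $\Phi_g$, $g\in\mathcal G_r$, to the constant $B_{\min}$ gives a function of $mr$ innovations to which Lemma S.4 applies with $\Lambda_m=L\sum_{i<m}(A+D)^i$.

**An iterated covering.** Set
$$m_0=\Big\lceil\frac{\log\log T}{\log(1/\varrho)}\Big\rceil,\qquad\Lambda=\Lambda_{m_0+1},\qquad\delta=\frac{24\Lambda}{\log T}.$$
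Then $e^{3\sqrt R}=T^{1/4}$ in Lemma S.4. Hence $\log\mathcal N\le T^{1/3}$ for $d=(m_0+1)r$ and large $T$.

Start with $\mathcal V_0=\{B_{\min}\}$. For $m\le m_0$ and $V\in\mathcal V_m$, choose $\mathcal F(V)\subset\mathcal G_r$ of size at most $\mathcal N$ such that $\{\Phi_gV:g\in\mathcal F(V)\}$ is a $2\delta$-net of $\{\Phi_fV:f\in\mathcal G_r\}$. Let $\mathcal V_{m+1}$ be the union of these nets. Define
$$\mathcal F=\bigcup_{V\in\mathcal V_{m_0}}\mathcal F(V),\qquad\text{so that}\quad\log|\mathcal F|\le(m_0+1)T^{1/3}.$$

Given $f\in\mathcal G_r$, choose $V^{(m)}\in\mathcal V_m$ successively with $\|V^{(m+1)}-\Phi_fV^{(m)}\|_2\le2\delta$. Then
$$\|V^{(m_0)}-V^f\|_2\le B_{\max}\varrho^{m_0}+2\delta/(1-\varrho)\le C\delta .$$
Choose $g\in\mathcal F(V^{(m_0)})$ with $\|\Phi_gV^{(m_0)}-\Phi_fV^{(m_0)}\|_2\le2\delta$. Both operators are contractions, so
$$\mathbb E_f\{g(X_0)-f(X_0)\}^2=\|\Phi_gV^f-\Phi_fV^f\|_2^2\le C\delta^2 .$$
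The other terms in (S.11) are $O\{(\log T)^{-2}\}$. The constant $\Lambda$ is bounded if $A+D<1$ and is $O(\log\log T)$ if $A+D=1$. This proves Theorem 2. ∎

Some lower bound on $L$ is needed in Theorem 1. Using the second term of Assumption 2 at all lags gives $\varrho=D+L/(2B_{\min})$. If this is below one, the argument above with $m_0\to\infty$ slowly gives uniform consistency for every $A$.

**Proof of Proposition 1.** Fix $\delta>0$. Every $g\in\mathcal G_r$ is $L/\sqrt{B_{\min}}$-Lipschitz in $y$ for its norm $\|\cdot\|_\nu$. There is therefore a $K$, independent of $r$, such that projecting the returns onto $[-K,K]$ changes $g(X_0)$ by at most $\delta$ in $L^2$, under every $f\in\mathcal G_r$.

On $[-K,K]^r\times I^r$, the class is uniformly Lipschitz for the sup norm. Discretizing arguments and values gives a uniform $\delta$-net $\mathcal F\subset\mathcal G_r$ with $\log|\mathcal F|\le C_\delta^{\,r}=T^{o(1)}$. By (S.11) with $M=\lceil\log T\rceil$, $\limsup_TR_T(\mathcal G_r)\le C\delta^2$. Let $\delta\downarrow0$. ∎

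## S.4. Proof of Theorem 3

**The reference process.** As in DSC, we start from $f_0(y,s)=v_0+\alpha\tanh y$. Here $p=1$ and $v_0$ is the midpoint of $I$. For small $\alpha>0$, this map satisfies Assumption 2 with constants $\min(A,1/2)$ and $L$. The recursion $v_t=v_0+\alpha\tanh(\sqrt{v_{t-1}}\,\varepsilon_{t-1})$ is then a contraction and has a stationary solution that is a function of the past innovations.

Under any map $f_\theta$ of the form in Lemma S.2, the same innovations give $|\sigma_t^2-v_t|\le b+\frac12|\sigma_{t-1}^2-v_{t-1}|$. Hence
$$|\sigma_t^2-v_t|\le2b\quad\text{for all }t. \tag{S.12}$$

**Construction of the perturbations.** We use a smooth version of the random partitions with exponential shifts of Miller et al. (2013). For $s\in\mathbb R^q$, let $\pi_s$ be the probability on $\{-1,1\}^q$ with $\pi_s(z)\propto e^{\langle z,s\rangle}$. Draw standard exponential variables $\xi_z$, independent of each other and of the innovations. Define
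$$P_z(s)=\frac{\{\pi_s(z)/\xi_z\}^{101}}{\sum_{z'}\{\pi_s(z')/\xi_{z'}\}^{101}},\qquad\psi_z(s)=\varphi(P_z(s)),$$
where $\varphi:[0,1]\to[0,1]$ is smooth, zero on $[0,0.6]$ and one on $[0.7,1]$. The $\psi_z$ have disjoint supports. Moreover,
$$\partial_l\log P_z=101\Big(z_l-\sum_{z'}P_{z'}z'_l\Big),\qquad|\partial_l\log P_z|\le202. \tag{S.13}$$
By repeated differentiation, all partial derivatives of $\psi_z$ of a fixed order are bounded uniformly in $q$, $z$ and $\xi$.

Take $b=b_0/q$ with a small constant $b_0$. The perturbation is then $D/q$-Lipschitz in each variance coordinate. It and its partial derivatives of any fixed order have gradients of norm $O(q^{-1/2})$. Thus $f_\theta\in\mathcal G_r^\beta$ for small $\alpha$ and large $q\le r$.

By (S.12) and (S.13), and after reducing $b_0$, date $t$ visits $z$ under every $\theta$ whenever $P_z(v_{t-1:t-q})\ge0.9$.

**Frequency of visits.** Fix $s$ and let $Z(s)$ maximize $P_z(s)$. The variables $\xi_z/\pi_s(z)$ are independent exponentials with rates $\pi_s(z)$. Their minimum $U$ is standard exponential, and it is attained at $Z(s)\sim\pi_s$. Given $U$ and $Z(s)$, each of the other variables has density at most $\pi_s(z)$ on $(U,\infty)$. Therefore
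$$\mathbb E\{1/P_{Z(s)}(s)-1\}\le\mathbb E\int_U^\infty(U/x)^{101}\,dx=1/100 .$$
Markov's inequality gives $\mathbb P\{P_{Z(s)}(s)<0.9\}\le0.09$.

Write $Z_t=Z(v_{t-1:t-q})$. With probability at least $0.82$, at least half of the dates in $(T/2,T]$ satisfy $P_{Z_t}(v_{t-1:t-q})\ge0.9$.

**The visited regions are distinct.** For $s,s'\in I^q$, strong convexity of $\log\cosh$ on $I$ gives
$$
\mathbb P\{Z(s)=Z(s')\}\le\sum_z\sqrt{\pi_s(z)\pi_{s'}(z)}
=\prod_{l=1}^q\frac{\cosh\{(s_l+s_l')/2\}}{\sqrt{\cosh s_l\cosh s'_l}}\le e^{-c\|s-s'\|_2^2}.
$$
By compactness,
$$\lambda=\sup_{v,v'\in I}\mathbb E\exp\big[-c\{v_0+\alpha\tanh(\sqrt v\,\varepsilon_0)-v'\}^2\big]<1 .$$
For $u<t$, integrate out $\varepsilon_{t-2},\varepsilon_{t-3},\dots,\varepsilon_{t-q-1}$ in this order. At step $l$, both $v_{t-l-1}$ and $v_{u-l}$ are determined by earlier innovations. Hence
$$\mathbb P(Z_t=Z_u)\le\mathbb E\exp\Big\{-c\sum_{l=1}^q(v_{t-l}-v_{u-l})^2\Big\}\le\lambda^q .$$
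With $q=\lceil3\log T/\log(1/\lambda)\rceil$, the indices $Z_1,\dots,Z_T$ are distinct with probability at least $1-1/T$.

**Completion of the lower bound.** The last two events depend only on $\xi$ and the innovations. We can therefore fix a value of $\xi$ for which they hold together with conditional probability at least $1/2$. Lemma S.2 applies with $m=\lfloor T/4\rfloor$, since $b^2T+q=o(T)$. It gives $R_T(\mathcal G_r^\beta)\ge cb^2\ge c'(\log T)^{-2}$. ∎

## S.5. Proof of Corollary 1

Apply the forecast to rolling windows of length $T$ in a sample of length $4T$. This gives an estimate of $\sigma_t^2$ for every $T<t\le4T$, and by stationarity each estimate has the same risk as the forecast. At sample size $4T$, Sections S.2 and S.4 bound the total error over exactly these dates from below, through Lemma S.2. This proves the claim for squared error.

Projecting $v$ onto $I$ does not increase the excess QLIKE loss. For $v\in I$, that loss is at least $c(v-\sigma^2_{T+1})^2$ by Taylor's theorem. The second claim follows. ∎
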